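\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\V}[1]{\boldsymbol{#1}}
\newcommand{\M}[1]{\boldsymbol{#1}}
\newcommand{\T}[1]{\boldsymbol{\mathcal{#1}}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\op}[1]{\mathsf{#1}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\expect}{\mathbb{E}}
\newcommand{\tp}{^\top}
\newcommand{\lgen}{\ell_{\mathrm{gen}}}
\DeclareMathOperator{\tr}{tr}

\title{Memoized Khatri-Rao Sketches and the Singular Values\\ of Random Terracini Matrices}
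\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomized Tucker algorithms based on Khatri-Rao random projections (KRPs) can share one set of random factors among all modes, a variant known as memoization. The sketches yield the factor matrices, and a second pass over the tensor yields the core. We ask when the sketches already determine the core, and how stably. They determine it exactly when the sketch size reaches the generic tensor rank of the core format. Stability is governed by the Terracini matrix, which collects the tangent spaces at random rank-one tensors. We prove that its extreme singular values converge to $|\sqrt\alpha\pm1|$, where $\alpha$ is its aspect ratio, just as for a Gaussian matrix. This holds for $r\times\dots\times r$ tensors of any order $d\ge3$ as $r^d\to\infty$, and it follows from a general bound for sums of independent, pairwise incoherent projectors. We obtain a single-pass Tucker algorithm that uses only the memoized sketches and inflates the squared-error bound of the HOSVD by a factor tending to $\alpha/(\alpha-1)$, for every $\alpha>1$. We also show that a random CP decomposition whose length is a fraction $\alpha<1$ of the generic rank has condition number tending to $1/(1-\sqrt\alpha)$.
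\end{abstract}

\section{Introduction}
The Tucker format compresses a tensor into one basis for each mode and a small core tensor. Randomized algorithms find the bases by multiplying each unfolding by a random matrix. A KRP is an attractive choice for this matrix. It needs few random numbers, and applying it is the matricized tensor times Khatri-Rao product (MTTKRP), which is available for many tensors that are never formed explicitly.

Saibaba, Verma, and Ballard~\cite{SVB} analyze such algorithms and propose RHOSVD-KRP-MEMO, a randomized higher-order SVD (HOSVD) in which all $d$ sketches are built from the same random factors. Their analysis treats the modes one at a time, and their algorithm returns to the tensor to compute the core. Taken together, however, the sketches have more structure. Their $k$-th columns form the gradient, at one random point, of the multilinear form defined by the tensor. This suggests a question:
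\begin{quote}
\emph{How many columns must the memoized sketches have to determine the whole Tucker decomposition, including the core, and is the recovery stable?}
\end{quote}

A gradient carries the same information as the projection of the tensor onto a tangent space of the manifold of rank-one tensors. The first half of the question therefore reduces to Terracini's lemma, and the answer is the generic rank of the core format. For an $r\times\dots\times r$ core this is about $r^{d-1}/d$. The second half is harder. Near the threshold, each mode supplies only about a fraction $1/d$ of the necessary equations, so no embedding theorem for a single KRP can answer it. The $d$ dependent sketches have to be analyzed jointly.

\paragraph{Contributions} The results of this paper are the following.
\begin{enumerate}
\item We bound the extreme singular values of the random Terracini matrix and identify their limits, on both sides of the threshold (Section~\ref{sec:main}). The result does not deteriorate with the order $d$. It rests on a theorem for independent isotropic random projectors of arbitrary rank, which assumes only that two independent copies are nearly orthogonal with high probability.
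\item We find the exact sketch size at which memoized sketches determine a Tucker tensor. We give a single-pass algorithm that is quasi-optimal, for large ranks, at any fixed multiple $\alpha>1$ of this size (Section~\ref{sec:tucker}).
\item We find the limiting condition number of a random canonical polyadic (CP) decomposition at every fixed fraction of the generic rank (Section~\ref{sec:cp}).
\end{enumerate}

\paragraph{Related work}
For a single KRP and a $k$-dimensional subspace, Cama\~no et al.~\cite{CEMT} prove injectivity with $\mc O(C^dk)$ columns, and also with $\mc O(k)$ columns at the price of an injectivity constant that depends on $d$. Beretta and Musco~\cite{BM} prove a two-sided embedding with a number of columns nearly linear in $k$. The single-pass Tucker methods of Sun et al.~\cite{Sun} and Haselby et al.~\cite{Haselby} allow KRPs for the bases, but take a separate sketch for the core.

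The \emph{rank} of the Terracini matrix is a classical subject; see Lickteig~\cite{Lickteig} and Abo, Ottaviani, and Peterson~\cite{AOP}. Breiding and Vannieuwenhoven~\cite{BV18} showed that its smallest singular value is the reciprocal of the CP condition number. In~\cite{BV20} they studied the random model used here and proved that certain moments of the condition number are infinite; see~\cite{BBV} for a different random model. For random decompositions of $r\times r\times r$ tensors, the local convergence analysis in~\cite{AGJ} reaches $o(r^{3/2})$ terms, whereas the generic rank is about $r^2/3$. We know of no earlier dimension-independent bound on the smallest singular value that holds up to the generic rank from either side.

The limits we obtain are those of Marchenko and Pastur~\cite{MP} and Bai and Yin~\cite{BY} for matrices with independent entries. Extensions to independent \emph{columns} include~\cite{CT} and, for random rank-one tensors, \cite{AHH}. The columns of the Terracini matrix instead come in large dependent blocks. Incoherence is used in~\cite{Tropp08,BDC} to bound the singular values of random subdictionaries and block subdictionaries, with a logarithmic loss in the aspect ratio, and in~\cite{Kunisky} to obtain limiting spectral distributions. Our proof borrows two standard ideas. One is the splitting into creation and annihilation parts that underlies Fock space models in free probability~\cite{NS}. The other is that low moments of an operator are unchanged by compression to a space containing a Krylov subspace.

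\section{Background}
\subsection{Notation}
Vectors, matrices, and tensors are written $\V x$, $\M X$, and $\T X$. The mode-$i$ unfolding is $\M X_{(i)}$, the mode-$i$ product is $\times_i$, and $\otimes$ and $\odot$ are the Kronecker and Khatri-Rao products. We identify a tensor with its vectorization when a matrix acts on it, and we order Kronecker factors to match. For an $a\times b$ matrix, $\sigma_{\min}$ is the smallest of its $\min\{a,b\}$ singular values. For a format $r_1\times\dots\times r_d$ and a sketch size $\ell$, we set
\begin{equation}\label{eqn:params}
R=\prod_{i=1}^d r_i,\qquad m=1+\sum_{i=1}^d(r_i-1),\qquad p=\frac mR,\qquad \alpha=\ell p .
\end{equation}

\subsection{Memoized sketches}
Let $\T X\in\R^{n_1\times\dots\times n_d}$, and let $\M\Omega^{(j)}\in\R^{n_j\times\ell}$, $1\le j\le d$, have columns $\V\omega_k^{(j)}$. Unless stated otherwise, these are independent standard Gaussian matrices. The \emph{memoized sketches} of $\T X$ are
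\begin{equation}\label{eqn:sketch}
\M Y_i=\M X_{(i)}\Big(\bigodot_{j\ne i}\M\Omega^{(j)}\Big)\in\R^{n_i\times \ell},\qquad 1\le i\le d.
\end{equation}
For a dense tensor, all $d$ of them together cost about as much as two MTTKRPs~\cite[Section 5.1]{SVB}.

\subsection{The Terracini matrix}\label{ssec:terracini}
Let $\V u^{(j)}\in\R^{r_j}$ be unit vectors. The tangent space to the rank-one tensors at $\V u^{(1)}\otimes\dots\otimes\V u^{(d)}$ is the orthogonal sum $\mc T=\mc T_0\oplus\mc T_1\oplus\dots\oplus\mc T_d$. Here $\mc T_0$ is spanned by the tensor itself, and
\[
\mc T_i=\{\V u^{(1)}\otimes\dots\otimes\V u^{(i-1)}\otimes\V x\otimes\V u^{(i+1)}\otimes\dots\otimes\V u^{(d)}:\ \V x\perp\V u^{(i)}\}.
\]
Thus $\mc T$ is an $m$-dimensional subspace of $\R^R$.

\begin{definition}[Random Terracini matrix]\label{def:terracini}
For $1\le k\le\ell$ and $1\le j\le d$, let $\V u_k^{(j)}$ be independent and uniform on the unit sphere of $\R^{r_j}$. Let the columns of $\M U_k\in\R^{R\times m}$ be an orthonormal basis of the tangent space at $\V u_k^{(1)}\otimes\dots\otimes\V u_k^{(d)}$. We define
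\begin{equation}\label{eqn:TH}
\M T=\begin{bmatrix}\M U_1&\cdots&\M U_\ell\end{bmatrix}\in\R^{R\times\ell m},\qquad
\M P_k=\M U_k\M U_k\tp,\qquad \M H=\M T\M T\tp=\sum_{k=1}^\ell\M P_k .
\end{equation}
\end{definition}
The aspect ratio of $\M T$ is $\alpha$, and its singular values do not depend on the choice of bases. The \emph{generic rank} $\lgen$ is the CP rank of a generic complex tensor of the given format. By Terracini's lemma~\cite[Chapter 5]{Landsberg}, it is the least $\ell$ for which the tangent spaces at $\ell$ generic rank-one tensors span the whole space. In particular, $\lgen\ge R/m$.

\subsection{Probability background}\label{ssec:prob}
\paragraph{Hoeffding decomposition} Consider square-integrable, vector-valued functions $f$ of independent variables $x_1,\dots,x_\ell$, with norm $\|f\|=(\expect\|f\|_2^2)^{1/2}$. Let $\op E_k$ be the expectation over $x_k$ alone, and let $\op D_k=\op I-\op E_k$. These are commuting orthogonal projectors. Hence $f$ is the sum, over $S\subseteq\{1,\dots,\ell\}$, of
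\[
f_S=\prod_{k\in S}\op D_k\prod_{k\notin S}\op E_k\,f ,
\]
and $f_S\perp g_{S'}$ for any $f,g$ and $S\ne S'$. The function $f_S$ depends only on $x_S=(x_k)_{k\in S}$. If $f$ depends only on $x_{S'}$, then $f_S=0$ unless $S\subseteq S'$. For scalar $f$, the Efron--Stein inequality $\operatorname{Var}f\le\sum_k\|\op D_kf\|^2$ follows~\cite{ES}.

\paragraph{Matrix Chernoff bound} If $\M M$ is the average of $L$ independent orthogonal projectors on $\R^R$, each with mean $p\M I$, then~\cite{Tropp12}
\begin{equation}\label{eqn:chernoff}
\prob\{\|\M M-p\M I\|_2>\mu p\}\le2R\exp(-\mu^2pL/3),\qquad 0<\mu\le1 .
\end{equation}

\paragraph{Random unit vectors} The inner product $z$ of two independent uniform unit vectors in $\R^r$ satisfies
\begin{equation}\label{eqn:sphere}
\prob\{|z|>t\}\le2e^{-rt^2/2},\qquad \expect z^{2n}=\prod_{j=0}^{n-1}\frac{1+2j}{r+2j}.
\end{equation}

\paragraph{Marchenko--Pastur law} For $\alpha>0$, let $\lambda_\pm=(\sqrt\alpha\pm1)^2$. The law $\nu_\alpha$ has density $\sqrt{(\lambda_+-x)(x-\lambda_-)}/(2\pi x)$ on $[\lambda_-,\lambda_+]$, together with an atom of mass $1-\alpha$ at zero if $\alpha<1$. Its monic orthogonal polynomials are
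\begin{equation}\label{eqn:recurrence}
\phi_0=1,\qquad\phi_1=x-\alpha,\qquad\phi_{j+1}=(x-1-\alpha)\phi_j-\alpha\phi_{j-1}.
\end{equation}
For $\alpha\ne1$, we have $\int_{x>0}x^{-1}\,d\nu_\alpha=\min\{1,\alpha\}/|\alpha-1|$.

\section{Singular values of the Terracini matrix}\label{sec:main}
Section~\ref{ssec:result} states the result, and Section~\ref{ssec:proof} proves it.

\subsection{Main result}\label{ssec:result}
\begin{theorem}\label{thm:main}
Let $d\ge3$, $r_1\ge\dots\ge r_d\ge2$, and $1\le\ell\le R^2$. Let $\M T$ be the random Terracini matrix. With probability at least $1-1/R$,
\begin{equation}\label{eqn:edges}
|\sqrt\alpha-1|-(1+\sqrt\alpha)\,\varepsilon\le\sigma_{\min}(\M T)\le\sigma_{\max}(\M T)\le(1+\sqrt\alpha)(1+\varepsilon)
\end{equation}
holds in each of the following cases.
\begin{enumerate}
\item[(a)] $\varepsilon=25\,d\sqrt{\ln R}\,\prod_{t=3}^d\min\{1,24\ln R/r_t\}^{1/4}$, and this number is at most $1$.
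\item[(b)] $r_3\cdots r_d\ge R^\theta$ for some $\theta>0$, $R\ge R_0$, and $\varepsilon=R^{-c}$. Here $c,R_0>0$ depend only on $\theta$.
\end{enumerate}
Moreover, along any sequence of such instances with $R\to\infty$, $\varepsilon\to0$, and $\alpha\to\alpha_0\in(0,\infty)$, the empirical eigenvalue distribution of $\M H$ converges weakly to $\nu_{\alpha_0}$, and
\begin{equation}\label{eqn:limits}
\sigma_{\min}(\M T)\to|\sqrt{\alpha_0}-1|,\qquad
\sigma_{\max}(\M T)\to\sqrt{\alpha_0}+1,\qquad
\frac{\|\M T^\dagger\|_F^2}{\min\{R,\ell m\}}\to\frac1{|\alpha_0-1|}.
\end{equation}
All limits are in probability, and the last one assumes $\alpha_0\ne1$.
\end{theorem}

These are the limits for an $R\times\ell m$ matrix with independent $\mc N(0,1/R)$ entries, although $\M T$ is generated from only $\ell\sum_ir_i$ random numbers. For equal dimensions $r$ and fixed $d$, case (a) gives $\varepsilon=\mc O(r^{-(d-2)/4}\ln^{d/4}r)$. Case (b) with $\theta=1/3$ covers all formats with equal dimensions at once, including $2\times\dots\times2$ as $d\to\infty$. The constants are not optimized, and the exponent $c$ that the proof gives is very small.

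For comparison, \eqref{eqn:chernoff} shows that $\M H$ is well conditioned once $\alpha$ is of order $\ln R$. Results for a single KRP~\cite{SVB,CEMT,BM} can be applied to one mode, but any such argument needs $\ell\ge r^{d-1}$, which corresponds to $\alpha$ of at least about $d$. Neither approach gives a lower bound when $\alpha<1$.

\subsection{Proof of Theorem~\ref{thm:main}}\label{ssec:proof}
We prove a general statement about random projectors and then verify its hypothesis for tangent spaces.

\begin{theorem}\label{thm:general}
Let $\M P_1,\dots,\M P_\ell$ be independent copies of a random rank-$m$ orthogonal projector $\M P$ on $\R^R$ with $\expect\M P=p\M I$, where $p=m/R$. Let $\alpha=\ell p$, and define $\M T$ and $\M H$ by~\eqref{eqn:TH}. For $0<\delta<1$ and $\mu\ge\sqrt p$, set
\[
\Lambda=\ln(8R\ell/\delta),\qquad L=\Big\lceil\frac{3\Lambda}{p\mu^2}\Big\rceil,\qquad
\delta'=\delta+(\ell L)^2\,\prob\{\|\M P\M P'\|_2>\mu\},
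\]
where $\M P'$ is an independent copy of $\M P$. If $\mu\Lambda\le1$, then~\eqref{eqn:edges} holds with $\varepsilon=10\sqrt{\mu\Lambda}$ with probability at least $1-\delta'$. The limits in Theorem~\ref{thm:main} hold along any sequence with $\varepsilon\to0$, $\delta'\to0$, and $\alpha\to\alpha_0\in(0,\infty)$.
\end{theorem}

The idea is to apply $\M T\tp$ to random vectors that are sums of terms involving only a few of the projectors each. On such vectors, $\M T\tp$ splits into two parts, of sizes about $\sqrt\alpha$ and $1$. We first work under the following stronger assumption, which does not require identical distributions.

\begin{quote}
\textbf{Assumption (I).} Each $\M U_k\in\R^{R\times m}$ has orthonormal columns and is a function of $x_k$, where $x_1,\dots,x_\ell$ are independent and take finitely many values. For some $\sqrt p\le\mu\le1$, the projectors $\M P_k=\M U_k\M U_k\tp$ and their means $\M M_k$ satisfy $\|\M M_k-p\M I\|_2\le\mu p$, and $\|\M P_j\M P_k\|_2\le\mu$ for all $j\ne k$ and all outcomes.
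\end{quote}

Let $\mc F$ be the space of $\R^R$-valued functions of $(x_1,\dots,x_\ell)$. Let $\mc K$ be the space of $\R^{\ell m}$-valued functions, written $g=(g_1,\dots,g_\ell)$ with $g_k$ taking values in $\R^m$. Both carry the norm $\|\cdot\|$ of Section~\ref{ssec:prob}. We use two families of subspaces:
\begin{itemize}
\item $f\in\mc F_q$ if $f$ is a sum of functions of $x_S$ with $|S|\le q$;
\item $g\in\mc K_q$ if each $g_k$ is a sum of functions of $x_S$ with $k\in S$ and $|S|\le q$.
\end{itemize}
Multiplication by $\M T\tp$ maps $\mc F$ to $\mc K$. It equals $\op A+\op B$, where
\[
(\op Af)_k=\M U_k\tp\op E_kf,\qquad(\op Bf)_k=\M U_k\tp\op D_kf .
\]
The adjoints are $\op A^*g=\sum_k\op E_k(\M U_kg_k)$ and $\op B^*g=\sum_k\op D_k(\M U_kg_k)$, and their sum is multiplication by $\M T$. The definitions give
\begin{equation}\label{eqn:mapping}
\op A\mc F_q\subseteq\mc K_{q+1},\qquad\op B\mc F_q\subseteq\mc K_q,\qquad
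\op B^*\mc K_q\subseteq\mc F_q,\qquad\M T\mc K_q\subseteq\mc F_q .
\end{equation}
The next lemma says that $\op A/\sqrt\alpha$ and $\op B^*$ are nearly isometries on these subspaces.

\begin{lemma}\label{lem:split}
Under Assumption (I), the operator norm of $\op A$ is at most $(1+\mu)\sqrt\alpha$. For $q\ge1$, $f\in\mc F_q$, and $g\in\mc K_q$,
\begin{gather}
\|\op Af\|\ge\big((1-\mu)\sqrt\alpha-\mu\sqrt q\big)\|f\|,\qquad
\|\op A^*\op Af-\alpha f\|\le(\mu\alpha+q\mu^2)\|f\|,\label{eqn:A}\\
\big|\,\|\op B^*g\|-\|g\|\,\big|\le(q+1)\mu\|g\|.\label{eqn:B}
\end{gather}
\end{lemma}
\begin{proof}
\emph{1. The operator $\op A$.} We have $\op A^*\op Af=\sum_k\op E_k(\M P_k\op E_kf)=\sum_k\M M_k\op E_kf$. Therefore
\[
(\op A^*\op Af)_S=\Big(\sum_{k\notin S}\M M_k\Big)f_S .
\]
The eigenvalues of the matrix in parentheses lie between $(1-\mu)(\alpha-p|S|)$ and $(1+\mu)(\alpha-p|S|)$. The claims about $\op A$ follow from $p\le\mu^2$ and $\sqrt{\alpha-p|S|}\ge\sqrt\alpha-\sqrt{p|S|}$.

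\emph{2. Decomposing $\op B^*g$.} Let $h_k=\M U_kg_k$. For $S\ni k$, define
\[
h_{k,S}=(h_k)_S+(h_k)_{S\setminus\{k\}}=\prod_{j\in S\setminus\{k\}}\op D_j\prod_{j\notin S}\op E_j\,h_k .
\]
None of the operators on the right acts on $x_k$, so they commute with multiplication by $\M P_k$. Hence $\M P_kh_{k,S}=h_{k,S}$. Since $g\in\mc K_q$, we have $h_{k,S}=0$ for $|S|>q$. With $\eta_S^2=\sum_{k\in S}\|h_{k,S}\|^2$, orthogonality gives $\sum_S\eta_S^2=\|g\|^2$. Finally,
\begin{equation}\label{eqn:BS}
(\op B^*g)_S=\sum_{k\in S}(h_k)_S=\sum_{k\in S}h_{k,S}-\sum_{k\in S}\op E_kh_{k,S}.
\end{equation}

\emph{3. Bounding the two sums.} For $j\ne k$ in $S$, incoherence gives
\[
|\langle h_{j,S},h_{k,S}\rangle|=|\langle h_{j,S},\M P_j\M P_kh_{k,S}\rangle|\le\mu\|h_{j,S}\|\,\|h_{k,S}\|.
\]
The squared norm of the first sum on the right of~\eqref{eqn:BS} is thus within $(q-1)\mu\eta_S^2$ of $\eta_S^2$. Its norm is therefore within $(q-1)\mu\eta_S$ of $\eta_S$.

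The terms $\op E_kh_{k,S}=(h_k)_{S\setminus\{k\}}$ of the second sum are mutually orthogonal. As operators on $\mc F$,
\[
\|\op E_k\M P_k\|^2=\|\op E_k\M P_k\op E_k\|\le\|\M M_k\|_2\le2\mu^2 .
\]
Since $\op E_kh_{k,S}=\op E_k\M P_kh_{k,S}$, the second sum has norm at most $\sqrt2\,\mu\eta_S$. Altogether, $\big|\|(\op B^*g)_S\|-\eta_S\big|\le(q+1)\mu\eta_S$ for every $S$. The triangle inequality for sequences indexed by $S$ gives~\eqref{eqn:B}.
\end{proof}

We now pass from these operator bounds to the singular values of the random matrix.

\begin{lemma}\label{lem:edges}
Under Assumption (I), let $q\ge2$ be an integer, $0<t\le1$, and $\xi=3q\mu(1+\sqrt\alpha)$. With probability at least $1-4Re^{-2(q-1)t}$, all singular values of $\M T$ lie within $\xi+t(1+\sqrt\alpha+\xi)$ of the interval $[\,|\sqrt\alpha-1|,\sqrt\alpha+1]$.
\end{lemma}
\begin{proof}
By~\eqref{eqn:mapping}, the maps $\op B:\mc F_q\to\mc K_q$ and $\op B^*:\mc K_q\to\mc F_q$ are adjoint to each other. By~\eqref{eqn:B}, both have norm at most $1+(q+1)\mu$. Since $\mu(\sqrt\alpha+\sqrt q+q+1)\le\xi$, Lemma~\ref{lem:split} and the triangle inequality give, for unit vectors $f\in\mc F_q$ and $g\in\mc K_q$,
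\begin{equation}\label{eqn:lowdegree}
\begin{aligned}
\sqrt\alpha-1-\xi&\le\|\M T\tp f\|\le\sqrt\alpha+1+\xi,\\
1-\sqrt\alpha-\xi&\le\|\M Tg\|\le\sqrt\alpha+1+\xi .
\end{aligned}
\end{equation}

If $\alpha\ge1$, let $\M Z=\M T\M T\tp$ and $\mc V_j=\mc F_j$. Otherwise, let $\M Z=\M T\tp\M T$ and $\mc V_j=\mc K_j$. In both cases $\M Z$ has order $\min\{R,\ell m\}$, the constant vectors belong to $\mc V_1$, and $\M Z\mc V_j\subseteq\mc V_{j+1}$. Let $\op Z_q$ be multiplication by $\M Z$ followed by the orthogonal projection onto $\mc V_q$, regarded as an operator on $\mc V_q$. It is self-adjoint, and by~\eqref{eqn:lowdegree} its spectrum lies in $[a^2,b^2]$, where
\[
a=\max\{0,|\sqrt\alpha-1|-\xi\},\qquad b=\sqrt\alpha+1+\xi .
\]

For a constant unit vector $\V e$ and $j\le q-1$, we have $\M Z^j\V e\in\mc V_q$, so $\M Z^j\V e=\op Z_q^j\V e$ by induction. Let $\chi(x)$ be the Chebyshev polynomial of degree $q-1$ evaluated at $(2x-a^2-b^2)/(b^2-a^2)$. Then $\|\chi(\M Z)\V e\|=\|\chi(\op Z_q)\V e\|\le1$. Summing over an orthonormal basis,
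\[
\expect\|\chi(\M Z)\|_F^2\le R .
\]
If $x$ is at distance at least $b^2t^2$ from $[a^2,b^2]$, the argument of the Chebyshev polynomial has modulus at least $1+2t^2\ge\cosh t$. Hence $|\chi(x)|\ge e^{(q-1)t}/2$. By Markov's inequality, $\M Z$ has such an eigenvalue with probability at most $4Re^{-2(q-1)t}$. When it has none, all singular values of $\M T$ lie in $[a-bt,b+bt]$.
\end{proof}

Identically distributed projectors do not satisfy Assumption (I) with $\mu<1$, because two of them may nearly coincide. We get around this by sampling in two stages.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
\emph{1. Reduction to Assumption (I).} Draw $\ell$ pools, each holding $L$ independent copies of $\M P$. Then draw independent uniform indices $x_k\in\{1,\dots,L\}$, and let $\M P_k$ be member $x_k$ of pool $k$. The projectors $\M P_k$ have the required joint law.

Call the pools \emph{good} if each pool average is within $\mu p$ of $p\M I$, and the product of any two members of different pools has norm at most $\mu$. Note that $\Lambda>2$, so $\mu<1$. By~\eqref{eqn:chernoff} and a union bound, the pools fail to be good with probability at most
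\[
2R\ell e^{-\Lambda}+(\ell L)^2\,\prob\{\|\M P\M P'\|_2>\mu\}=\delta'-3\delta/4 .
\]
Conditional on good pools, Assumption (I) holds. We condition on good pools from now on.

\emph{2. The bound~\eqref{eqn:edges}.} Apply Lemma~\ref{lem:edges} with $t=\sqrt{\mu\Lambda}\le1$ and $q=1+\lceil\Lambda/(2t)\rceil$. The failure probability is at most $4Re^{-\Lambda}\le\delta/2$. Since $\mu=t^2/\Lambda\le t/2$, we have $q\mu\le2\mu+t/2\le3t/2$. Hence $\xi\le\frac92t(1+\sqrt\alpha)$ and
\[
\xi+t(1+\sqrt\alpha+\xi)\le10\,t\,(1+\sqrt\alpha).
\]

\emph{3. The eigenvalue distribution.} Along the sequence, $\mu\to0$. For a constant unit vector $\V e\in\R^R$, let $f_j=(\op B^*\op A)^j\V e\in\mc F_j$. In this step $j$ is fixed, and $o(1)$ denotes an element of $\mc F_{j+1}$ or $\mc K_{j+1}$ whose norm tends to zero, uniformly in $\V e$ and in the good pools. By Lemma~\ref{lem:split} and~\eqref{eqn:lowdegree}, all operators below are uniformly bounded on these subspaces.

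By~\eqref{eqn:A},
\[
\M T\op Af_j=\op A^*\op Af_j+\op B^*\op Af_j=\alpha_0f_j+f_{j+1}+o(1).
\]
For $j\ge1$, \eqref{eqn:B} shows that the self-adjoint operator $\op B\op B^*$ on $\mc K_j$ tends to the identity in norm. Hence $\op Bf_j=\op B\op B^*\op Af_{j-1}=\op Af_{j-1}+o(1)$. Also $\op Bf_0=0$. Substituting into $\M Hf_j=\M T(\op Af_j+\op Bf_j)$ yields
\[
\M Hf_0=f_1+\alpha_0f_0+o(1),\qquad
\M Hf_j=f_{j+1}+(1+\alpha_0)f_j+\alpha_0f_{j-1}+o(1)\quad(j\ge1).
\]
This is the recurrence~\eqref{eqn:recurrence} with parameter $\alpha_0$, so $\phi_j(\M H)\V e=f_j+o(1)$ by induction. Every function in the range of $\op B^*$ has mean zero. Therefore
\[
R^{-1}\,\expect\tr\phi_j(\M H)\to0=\int\phi_j\,d\nu_{\alpha_0},\qquad j\ge1 .
\]
The expected eigenvalue distribution thus converges to $\nu_{\alpha_0}$ in moments. It converges weakly because $\nu_{\alpha_0}$ has compact support.

By interlacing, changing one $x_k$ changes the fraction of eigenvalues below any given level by at most $m/R=p$. By the Efron--Stein inequality, this fraction has variance at most $\ell p^2\le\alpha\mu^2\to0$. This proves weak convergence in probability.

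\emph{4. The limits~\eqref{eqn:limits}.} Every open subinterval of $(\lambda_-,\lambda_+)$ has positive mass under $\nu_{\alpha_0}$. With probability tending to one, it therefore contains a squared singular value of $\M T$. Together with step 2, this gives the first two limits. If $\alpha_0\ne1$, the nonzero eigenvalues of $\M H$ stay away from zero. The third limit then follows by integrating a bounded continuous function that vanishes at $0$ and equals $1/x$ for $x\ge\lambda_-/2$.
\end{proof}

It remains to check that tangent spaces are isotropic and incoherent.

\begin{lemma}\label{lem:tangent}
Let $\M P$ and $\M P'$ project onto the tangent spaces at $\bigotimes_t\V u^{(t)}$ and $\bigotimes_t\V v^{(t)}$, where all vectors are independent and uniform on their spheres. Let $z_t=\langle\V u^{(t)},\V v^{(t)}\rangle$. Then
\[
\expect\M P=p\M I,\qquad\|\M P\M P'\|_2\le\sum_{i,j=1}^d\ \prod_{t\notin\{i,j\}}|z_t| .
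\]
\end{lemma}
\begin{proof}
The projector onto $\mc T_0$ is $\bigotimes_t\V u^{(t)}\V u^{(t)\top}$, which has mean $\M I/R$. For $\mc T_i$, the $i$-th factor is replaced by $\M I-\V u^{(i)}\V u^{(i)\top}$, and the mean is $(r_i-1)\M I/R$. Adding these gives the first claim.

Let $\M\Pi_i$ be the Kronecker product with $\M I$ in position $i$ and $\V u^{(t)}\V u^{(t)\top}$ in every other position $t$. Define $\M\Pi_j'$ from the vectors $\V v^{(t)}$ in the same way. The $d$ orthogonal spaces $\mc T_0\oplus\mc T_1,\mc T_2,\dots,\mc T_d$ lie in the ranges of $\M\Pi_1,\dots,\M\Pi_d$, respectively. Hence $\|\M P\M P'\|_2\le\sum_{i,j}\|\M\Pi_i\M\Pi_j'\|_2$. The norm of a Kronecker product is the product of the norms, so $\|\M\Pi_i\M\Pi_j'\|_2=\prod_{t\notin\{i,j\}}|z_t|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We apply Theorem~\ref{thm:general} with $\delta=1/(2R)$. Since $R\ge8$ and $\ell\le R^2$, we have $\Lambda\le6\ln R\le6m$. As $m\ge4$, any $\mu\ge\sqrt p$ gives $L\le18R^2/m+1\le5R^2$, and so $(\ell L)^2\le25R^8$. It therefore suffices to find $\mu$ with
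\begin{equation}\label{eqn:goal}
\mu^2\ge p,\qquad\prob\{\|\M P\M P'\|_2>\mu\}\le R^{-9}/50,\qquad25\sqrt{\mu\ln R}\le\varepsilon .
\end{equation}
Indeed, these imply $\delta'\le1/R$ and $10\sqrt{\mu\Lambda}\le\varepsilon\le1$. Write $R'=r_3\cdots r_d$, and note that $p\le dr_1/R\le d/R'$.

\emph{Case (a).} Let $c_t=\min\{1,24\ln R/r_t\}^{1/2}$ and $\mu=d^2c_3\cdots c_d$. Then $\mu^2\ge d^4/R'\ge p$, and the last condition in~\eqref{eqn:goal} holds with equality. By~\eqref{eqn:sphere}, we have $|z_t|\le c_t$ for all $t$, except with probability $2dR^{-12}$. This is at most $R^{-9}/50$, because $100d\le8^d\le R^3$. Since $c_1\le\dots\le c_d\le1$, Lemma~\ref{lem:tangent} then gives $\|\M P\M P'\|_2\le\mu$.

\emph{Case (b).} The function $y\mapsto\ln\frac{e^y+2j}{1+2j}$ is convex and vanishes at $0$. Comparing its values at $\ln r_t$ and $\ln2$, we obtain from~\eqref{eqn:sphere} that
\[
\expect z_t^{2n}\le r_t^{-A_n},\qquad A_n=\sum_{j=0}^{n-1}\log_2\frac{2+2j}{1+2j}.
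\]
Since $A_n\to\infty$, we can fix $n$, depending only on $\theta$, with $\theta A_n\ge11$. Let $\mu=R^{-3c}$, where $3c=\min\{1/(2n),\theta/4\}$. For all $i,j$ we have $\prod_{t\notin\{i,j\}}r_t\ge R'\ge R^\theta$. Lemma~\ref{lem:tangent} and the inequalities of Minkowski and Markov give
\[
\prob\{\|\M P\M P'\|_2>\mu\}\le(d^2/\mu)^{2n}R^{-\theta A_n}\le d^{4n}R^{-10}.
\]
Also $p\le dR^{-\theta}$ and $\mu^2\ge R^{-\theta/2}$. Because $d\le\log_2R$, all three conditions in~\eqref{eqn:goal} hold with $\varepsilon=R^{-c}$ once $R\ge R_0(\theta)$.
\end{proof}

\paragraph{Discussion}
Some condition on the smaller dimensions is necessary. For $d=3$, the unit tensors $\V u_j^{(1)}\otimes\V u_k^{(2)}\otimes\V u_j^{(3)}$ and $\V u_j^{(1)}\otimes\V u_k^{(2)}\otimes\V u_k^{(3)}$ lie in the $j$-th and $k$-th tangent spaces, respectively. For $\alpha<1$, this gives
\[
\sigma_{\min}(\M T)\le\min_{j\ne k}\|\V u_j^{(3)}-\V u_k^{(3)}\|_2 ,
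\]
which tends to zero by a packing argument if $r_3=o(\ln\ell)$. For $r\times r\times r_3$ tensors with $r_3\le r$ and $\alpha_0<1$, the limits~\eqref{eqn:limits} therefore fail when $r_3\ll\ln r$. By case (a), they hold when $r_3\gg\ln^3r$. For $d=2$, any two tangent spaces intersect, so the result has no analogue for matrices.

\section{Application: Tucker compression without a second pass}\label{sec:tucker}
We return to the question in the introduction. We treat tensors of exactly low multilinear rank first, and then give an algorithm and an error bound for arbitrary tensors.

\subsection{The exact threshold}
\begin{proposition}\label{prop:exact}
Let $\T X$ have multilinear rank $(r_1,\dots,r_d)$, and let $\lgen$ be the generic rank of the format $r_1\times\dots\times r_d$. If $\ell\ge\lgen$, then almost surely no other tensor of multilinear rank at most $(r_1,\dots,r_d)$ has the same sketches~\eqref{eqn:sketch}. If $\ell<\lgen$, then infinitely many do, for every choice of the matrices $\M\Omega^{(j)}$.
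\end{proposition}
\begin{proof}
Write $\T X=\T G\times_1\M Q_1\cdots\times_d\M Q_d$, where each $\M Q_i$ has $r_i$ orthonormal columns. Let $\mc S$ be the linear map that sends a core to its memoized sketches with factors $\M W^{(j)}=\M Q_j\tp\M\Omega^{(j)}$. Then $\M Y_i$ is $\M Q_i$ times the $i$-th component of $\mc S(\T G)$.

When the columns of the $\M W^{(j)}$ are nonzero, the row space of $\mc S$ is the sum of the $\ell$ corresponding tangent spaces. The $R\times R$ minors of $\mc S$ are real polynomials in the $\M W^{(j)}$. By Terracini's lemma, one of them is a nonzero polynomial if and only if $\ell\ge\lgen$. So for $\ell<\lgen$ the map $\mc S$ always has a kernel, and adding any element of it to $\T G$ leaves the sketches unchanged.

For $\ell\ge\lgen$, the map $\mc S$ is almost surely injective. All unfoldings of $\T G$ have full row rank, so the same is true of a generic core, and hence $\lgen\ge r_i$. Suitable coordinate vectors $\V\omega_k^{(j)}$ make $\M Y_i$ contain $r_i$ independent fibers of $\T X$. Some $r_i\times r_i$ minor of $\M Y_i$ is thus a nonzero polynomial, and almost surely $\M Y_i$ and $\M Q_i$ have the same range. Any competing tensor must then have the form $\T G'\times_1\M Q_1\cdots\times_d\M Q_d$, and injectivity gives $\T G'=\T G$.
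\end{proof}

For $d=3$ and equal ranks $r\ne3$, we have $\lgen=\lceil r^3/(3r-2)\rceil$~\cite{Lickteig}. For example, $36$ columns determine a tensor of multilinear rank $(10,10,10)$, and $35$ never do. Recovering the core from one mode would take $100$.

\subsection{Algorithm}
Algorithm~\ref{alg:single} uses $s$ columns of the sketches for the bases and the other $\ell$ for the core. If $\T X=\T G\times_1\M Q_1\cdots\times_d\M Q_d$, then $\V z_{i,k}$ is the contraction of $\T G$ with the vectors $\V u_k^{(j)}$, $j\ne i$. By Section~\ref{ssec:terracini}, this means $\V b_k=\M P_k\T G$. In general, the last step minimizes $\sum_k\|\M P_k\widehat{\T G}-\V b_k\|_2^2$.

\begin{algorithm}[!ht]
\caption{Single-pass Tucker approximation from memoized sketches}\label{alg:single}
\begin{algorithmic}[1]
\REQUIRE Sketches $\M Y_i$ and factors $\M\Omega^{(i)}$ with $\ell+s$ columns, target rank $(r_1,\dots,r_d)$
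\STATE For each $i$, let $\M Q_i$ hold $r_i$ leading left singular vectors of the last $s$ columns of $\M Y_i$
\FOR{$k=1,\dots,\ell$}
\STATE For each $j$, set $\V w_k^{(j)}=\M Q_j\tp\V\omega_k^{(j)}$ and $\V u_k^{(j)}=\V w_k^{(j)}/\|\V w_k^{(j)}\|_2$
\STATE For each $i$, set $\V z_{i,k}=\M Q_i\tp\M Y_i(:,k)/\prod_{j\ne i}\|\V w_k^{(j)}\|_2$
\STATE Set $\tilde{\V z}_{1,k}=\V z_{1,k}$, and $\tilde{\V z}_{i,k}=(\M I-\V u_k^{(i)}\V u_k^{(i)\top})\V z_{i,k}$ for $i\ge2$
\STATE Set $\V b_k=\sum_{i=1}^d\V u_k^{(1)}\otimes\dots\otimes\V u_k^{(i-1)}\otimes\tilde{\V z}_{i,k}\otimes\V u_k^{(i+1)}\otimes\dots\otimes\V u_k^{(d)}$
\ENDFOR
\STATE Solve $\M H\widehat{\T G}=\sum_k\V b_k$, with $\M H$ defined from the vectors $\V u_k^{(j)}$ by~\eqref{eqn:TH}
\RETURN $\widehat{\T X}=\widehat{\T G}\times_1\M Q_1\cdots\times_d\M Q_d$
\end{algorithmic}
\end{algorithm}

\paragraph{Computational cost}
The matrix $\M H$ can be applied in $\mc O(d\ell R)$ flops without being formed. For $\alpha>1$, Theorem~\ref{thm:main} shows that the factor in the standard convergence bound for conjugate gradients tends to $\alpha^{-1/2}$, so no preconditioner is needed. The sketches occupy $(\ell+s)\sum_in_i$ numbers. For large ranks this is more than is stored by methods with a separate core sketch~\cite{Sun,Haselby}. Algorithm~\ref{alg:single} is therefore meant for the case in which MTTKRPs are the only access to the tensor.

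\subsection{Analysis}
\begin{theorem}\label{thm:tucker}
Fix $d\ge3$, $\alpha_0>1$, and $0<\epsilon<1$. There are $K$ and $r_0$, depending only on these parameters, with the following property. Let $r\ge r_0$, and let $\T X\in\R^{n_1\times\dots\times n_d}$ be any tensor with all $n_i\ge r$. Run Algorithm~\ref{alg:single} with target rank $(r,\dots,r)$ and
\[
\ell=\lceil\alpha_0r^{d-1}/d\rceil,\qquad s=\lceil Kr\rceil .
\]
Then there is an event $\mc E$ of probability at least $1-\epsilon$ on which $\M H$ is invertible, and
\[
\expect\big[\|\T X-\widehat{\T X}\|_F^2\ \big|\ \mc E\big]\le(1+\epsilon)\,\frac{\alpha_0}{\alpha_0-1}\,\sum_{i=1}^d\sum_{j>r}\sigma_j^2(\M X_{(i)}).
\]
\end{theorem}

The double sum is the usual HOSVD error bound, which also appears in~\cite[Theorem 5.1]{SVB}. Since $\lgen\ge r^{d-1}/d$ and $s=o(\ell)$, the total sketch size is at most $(\alpha_0+o(1))\lgen$. By Proposition~\ref{prop:exact}, the condition $\alpha_0>1$ cannot be weakened to allow any $\alpha_0<1$, whatever the recovery method. For comparison, fitting the core to $\ell m$ dense Gaussian measurements multiplies the expected squared error by exactly $1+R/(\ell m-R-1)$~\cite[Theorem 2.1]{EW}. This has the same limit $\alpha_0/(\alpha_0-1)$.

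The proof uses one lemma for the core and one for the bases.

\begin{lemma}\label{lem:core}
Let all $r_i\ge3$, and condition on the matrices $\M Q_i$. Define
\[
\T G=\T X\times_1\M Q_1\tp\cdots\times_d\M Q_d\tp,\qquad\T N=\T X-\T G\times_1\M Q_1\cdots\times_d\M Q_d .
\]
For $\tau>0$, let $\mc E_\tau$ be the event that $\M H$ is invertible and $\tr\M H^{-1}\le\tau R$. Then
\[
\expect\big[1_{\mc E_\tau}\|\widehat{\T G}-\T G\|_F^2\big]\le\gamma\tau\|\T N\|_F^2,\qquad\gamma=\prod_{j=1}^d\frac{r_j}{r_j-2}.
\]
\end{lemma}
\begin{proof}
The vectors $\V z_{i,k}$ and $\V b_k$ are linear in $\T X$. Let $\V z_{i,k}'$ and $\V b_k'$ be their values when $\T X$ is replaced by $\T N$. Then $\widehat{\T G}-\T G=\M H^{-1}\sum_k\V b_k'$, and $\V b_k'$ lies in the $k$-th tangent space. Let $m_i=\dim\mc T_i$, so that $m_0=1$ and $m_i=r_i-1$ for $i\ge1$.

\emph{1. Size of the noise.} The vectors $\V w_k^{(j)}$ and $(\M I-\M Q_j\M Q_j\tp)\V\omega_k^{(j)}$ are independent centered Gaussians. Hence $\V\omega_k^{(j)}/\|\V w_k^{(j)}\|_2$ has second moment matrix
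\[
\frac{\M Q_j\M Q_j\tp}{r_j}+\frac{\M I-\M Q_j\M Q_j\tp}{r_j-2}\preceq\frac{\M I}{r_j-2}.
\]
By independence across modes,
\[
\expect\|\V z_{i,k}'\|_2^2\le\|\T N\|_F^2\prod_{j\ne i}(r_j-2)^{-1}\le\gamma r_i\|\T N\|_F^2/R .
\]
The vector $\V u_k^{(i)}$ is uniform and independent of $\V z_{i,k}'$. It follows that, for $0\le i\le d$, the component of $\V b_k'$ in $\mc T_i$ has expected squared norm at most $\gamma m_i\|\T N\|_F^2/R$.

\emph{2. Cross terms.} Condition on all the vectors $\V w_k^{(j)}$, which determine $\M H$. The vectors $\V b_k'$ are then independent. They have mean zero, because $\V\omega_k^{(j)}$ has conditional mean $\M Q_j\V w_k^{(j)}$ and $\T N\times_1\M Q_1\tp\cdots\times_d\M Q_d\tp=0$. Since $\V b_k'$ depends only on the $k$-th columns of the factors, we obtain
\begin{equation}\label{eqn:noise}
\expect\big[1_{\mc E_\tau}\|\widehat{\T G}-\T G\|_F^2\big]=\sum_k\expect\langle\V b_k',\M K_k\V b_k'\rangle,\qquad
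\M K_k=\expect\big[1_{\mc E_\tau}\M H^{-2}\,\big|\,\V u_k^{(1)},\dots,\V u_k^{(d)}\big].
\end{equation}

\emph{3. Symmetry.} Apply an orthogonal matrix $\M O_j$ to all the unit vectors of mode $j$, for each $j$. This preserves their law and the event $\mc E_\tau$, and it conjugates $\M H$ by $\M O=\bigotimes_j\M O_j$. Thus $\M K_k$ commutes with $\M O$ whenever each $\M O_j$ fixes $\V u_k^{(j)}$.

Take $\M O_i=2\V u_k^{(i)}\V u_k^{(i)\top}-\M I$ and $\M O_j=\M I$ for $j\ne i$. Then $\M O$ acts as $-1$ on $\mc T_i$ and as $+1$ on the other summands of the tangent space. So the quadratic form of $\M K_k$ has no cross terms between $\mc T_0,\dots,\mc T_d$. Now let $\M O_i$ range over all orthogonal matrices that fix $\V u_k^{(i)}$. This shows that the form equals $\beta_i\|\cdot\|_2^2$ on $\mc T_i$ for some $\beta_i\ge0$, and the same is trivially true on $\mc T_0$. By rotation invariance and exchangeability, $\beta_i$ depends neither on the vectors $\V u_k^{(j)}$ nor on $k$. Consequently,
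\[
\ell\sum_{i=0}^d\beta_im_i=\sum_k\expect\tr(\M K_k\M P_k)=\expect\big[1_{\mc E_\tau}\tr\M H^{-1}\big]\le\tau R .
\]
By step 1, the sum in~\eqref{eqn:noise} is at most $\ell\sum_i\beta_i\,\gamma m_i\|\T N\|_F^2/R\le\gamma\tau\|\T N\|_F^2$.
\end{proof}

The second lemma is the standard projection-cost argument~\cite{CEMMP,Haselby}. We include it to confirm that $\mc O(r)$ columns suffice.

\begin{lemma}\label{lem:bases}
Let $0<\eta<1/4$ and $0<\delta<1$. Let $\M\Omega$ be a Gaussian KRP of order $d-1$ with $s\ge C3^dr/(\eta^2\delta)$ columns, where $C$ is an absolute constant. Let $\M M$ be a matrix with at least $r$ rows and columns, and let $\M\Pi$ project onto $r$ leading left singular vectors of $\M M\M\Omega$. With probability at least $1-\delta$,
\[
\|(\M I-\M\Pi)\M M\|_F^2\le\frac{1}{1-4\eta}\sum_{j>r}\sigma_j^2(\M M).
\]
\end{lemma}
\begin{proof}
Write $\M M=\M M_r+\M M_\perp$, where $\M M_r$ is a truncated SVD with right singular vectors $\M V_r$. Set $\Delta=\|\M M_\perp\|_F$, $\M\Psi=\M\Omega/\sqrt s$, and $\M W=\M\Psi\M\Psi\tp-\M I$.

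A column $\V\omega$ of $\M\Omega$ is isotropic and satisfies $\expect\langle\V a,\V\omega\rangle^4\le3^{d-1}\|\V a\|_2^4$ for all $\V a$~\cite[Lemma 4.9]{Ahle}. Hence $\expect\|\M A\M W\M B\tp\|_F^2\le3^{d-1}\|\M A\|_F^2\|\M B\|_F^2/s$ for fixed $\M A,\M B$. By Markov's inequality, with probability at least $1-\delta/2$,
\[
\|\M V_r\tp\M W\M M_\perp\tp\|_F\le\eta\Delta,\qquad\sqrt r\,\|\M M_\perp\M W\M M_\perp\tp\|_F\le\eta\Delta^2 .
\]
Oliveira's theorem~\cite[Theorem 1.1]{Oliveira} concerns $s$ independent copies of an isotropic vector in $\R^r$ whose unit marginals have fourth moment at most $h^2$. If $s\ge C'h^2(r+\ln(4/\delta))/\eta^2$, with $C'$ absolute, then their empirical second moment matrix is at least $(1-\eta)\M I$ with probability at least $1-\delta/2$. In our case this gives $\M V_r\tp\M\Psi\M\Psi\tp\M V_r\succeq(1-\eta)\M I$.

Assume all three bounds, and let $\M F=(\M I-\M\Pi)\M M_r$. By optimality, $\|(\M I-\M\Pi)\M M\M\Psi\|_F^2\le\|\M M_\perp\M\Psi\|_F^2$. Expanding the left side gives
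\[
\|\M F\M\Psi\|_F^2\le\|\M\Pi\M M_\perp\M\Psi\|_F^2-2\tr(\M F\M W\M M_\perp\tp).
\]
Since $\M F=\M F\M V_r\M V_r\tp$, it follows that $(1-\eta)\|\M F\|_F^2\le\|\M\Pi\M M_\perp\|_F^2+\eta\Delta^2+2\eta\Delta\|\M F\|_F$. The error $\rho=\|(\M I-\M\Pi)\M M\|_F$ is at least $\max\{\|\M F\|_F,\Delta\}$, so
\[
\rho^2=\|\M F\|_F^2+\Delta^2-\|\M\Pi\M M_\perp\|_F^2\le\Delta^2+\eta(\|\M F\|_F+\Delta)^2\le\Delta^2+4\eta\rho^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tucker}]
Let $\Sigma$ denote the double sum in the statement, and let $0<\eta<1/4$. Apply Lemma~\ref{lem:bases} to each unfolding with $\delta=\eta/d$, which determines $K$. By a union bound and the standard inequality for mode-wise projections~\cite{VVM}, the event $\mc E'$ that
\[
\|\T N\|_F^2\le\sum_{i=1}^d\|(\M I-\M Q_i\M Q_i\tp)\M X_{(i)}\|_F^2\le\frac{\Sigma}{1-4\eta}
\]
has probability at least $1-\eta$. It depends only on the last $s$ columns.

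Conditional on those columns, the vectors $\V u_k^{(j)}$ are distributed as in Definition~\ref{def:terracini}, whatever $\T X$ is. As $r\to\infty$, we have $\alpha\to\alpha_0$ and $\gamma\to1$. Take $\tau=(1+\eta)/(\alpha_0-1)$. By~\eqref{eqn:limits}, there is $r_0$ such that $\prob\{\mc E_\tau\}\ge1-\eta$ and $\gamma\le1+\eta$ for $r\ge r_0$.

Let $\mc E=\mc E'\cap\mc E_\tau$, which has probability at least $1-2\eta$. Since $\|\T X-\widehat{\T X}\|_F^2=\|\T N\|_F^2+\|\widehat{\T G}-\T G\|_F^2$, Lemma~\ref{lem:core} gives
\[
\expect\big[\|\T X-\widehat{\T X}\|_F^2\ \big|\ \mc E\big]\le\Big(1+\frac{(1+\eta)^2}{\alpha_0-1}\Big)\frac{\Sigma}{(1-2\eta)(1-4\eta)} .
\]
Choosing $\eta$ small enough in terms of $\epsilon$ proves the theorem.
\end{proof}

\section{Application: Conditioning of random CP decompositions}\label{sec:cp}
Below the threshold, the same matrix describes the sensitivity of a CP decomposition
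\begin{equation}\label{eqn:cp}
\T A=\sum_{k=1}^\ell\lambda_k\,\V a_k^{(1)}\otimes\dots\otimes\V a_k^{(d)}\in\R^{r_1\times\dots\times r_d}.
\end{equation}
Its condition number $\kappa$ is the largest factor by which, to first order, a perturbation of $\T A$ within the tensors of rank $\ell$ is amplified in the tuple of rank-one terms. Both are measured in the Frobenius norm. For $\ell m\le R$, Breiding and Vannieuwenhoven~\cite[Theorem 1.1]{BV18} show that $\kappa=1/\sigma_{\min}(\M T)$, where $\M T$ collects orthonormal bases of the tangent spaces at the terms.

\begin{corollary}\label{cor:cp}
In~\eqref{eqn:cp}, let the vectors $\V a_k^{(j)}$ be independent standard Gaussians, and let the weights $\lambda_k$ be arbitrary nonzero numbers. Let $\varepsilon$ be as in either case of Theorem~\ref{thm:main}, and assume $\sqrt\alpha+2\varepsilon<1$. With probability at least $1-1/R$,
\[
\kappa\le\frac1{1-\sqrt\alpha-2\varepsilon}.
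\]
If $R\to\infty$, $\varepsilon\to0$, and $\alpha\to\alpha_0\in(0,1)$, then $\kappa\to1/(1-\sqrt{\alpha_0})$ in probability.
\end{corollary}
\begin{proof}
The tangent spaces depend only on the directions of the vectors $\V a_k^{(j)}$, which are independent and uniform. So $\M T$ is the matrix of Definition~\ref{def:terracini}, and Theorem~\ref{thm:main} applies.
\end{proof}

For example, a random $r\times r\times r$ decomposition with about $r^2/12$ terms has condition number tending to $2$. This is consistent with the infinite moments found in~\cite{BV20}, since the corollary allows an exceptional event of small probability. The statement concerns local sensitivity and does not provide an algorithm for finding the decomposition.

\section{Conclusions}
Memoized KRP sketches determine a Tucker tensor as soon as their size reaches the generic rank of the core format. For large ranks, any fixed proportional excess over this threshold makes the recovery stable, with an error factor no larger than that of dense Gaussian measurements. The reason is that the extreme singular values of the random Terracini matrix have Gaussian limits, which also determine the conditioning of random CP decompositions. Our bounds do not give the size of the smallest singular value at $\ell=\lgen$ itself. The Tucker analysis also relies on rotation invariance, so it does not cover general subgaussian factors.

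\begin{thebibliography}{99}\small
\bibitem{AOP} H.~Abo, G.~Ottaviani, and C.~Peterson. Induction for secant varieties of Segre varieties. \emph{Trans. Amer. Math. Soc.}, 361, 2009.
\bibitem{Ahle} T.~D. Ahle, M.~Kapralov, J.~B.~T. Knudsen, R.~Pagh, A.~Velingker, D.~P. Woodruff, and A.~Zandieh. Oblivious sketching of high-degree polynomial kernels. In \emph{Proc. SODA}, 2020.
\bibitem{AHH} A.~Ambainis, A.~W. Harrow, and M.~B. Hastings. Random tensor theory: extending random matrix theory to mixtures of random product states. \emph{Comm. Math. Phys.}, 310, 2012.
\bibitem{AGJ} A.~Anandkumar, R.~Ge, and M.~Janzamin. Guaranteed non-orthogonal tensor decomposition via alternating rank-1 updates. arXiv:1402.5180, 2014.
\bibitem{BY} Z.~D. Bai and Y.~Q. Yin. Limit of the smallest eigenvalue of a large dimensional sample covariance matrix. \emph{Ann. Probab.}, 21, 1993.
\bibitem{BDC} W.~U. Bajwa, M.~F. Duarte, and R.~Calderbank. Conditioning of random block subdictionaries with applications to block-sparse recovery and regression. \emph{IEEE Trans. Inform. Theory}, 61, 2015.
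\bibitem{BBV} C.~Beltr\'an, P.~Breiding, and N.~Vannieuwenhoven. The average condition number of most tensor rank decomposition problems is infinite. \emph{Found. Comput. Math.}, 23, 2023.
\bibitem{BM} L.~Beretta and C.~Musco. A tight analysis of Khatri-Rao oblivious subspace embeddings. arXiv:2608.28094, 2026.
\bibitem{BV18} P.~Breiding and N.~Vannieuwenhoven. The condition number of join decompositions. \emph{SIAM J. Matrix Anal. Appl.}, 39, 2018.
\bibitem{BV20} P.~Breiding and N.~Vannieuwenhoven. On the average condition number of tensor rank decompositions. \emph{IMA J. Numer. Anal.}, 40, 2020.
\bibitem{CEMT} C.~Cama\~no, E.~N. Epperly, R.~A. Meyer, and J.~A. Tropp. Faster linear algebra algorithms with structured random matrices. arXiv:2508.21189, 2025.
\bibitem{CT} D.~Chafa\"{\i} and K.~Tikhomirov. On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence. \emph{Probab. Theory Related Fields}, 170, 2018.
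\bibitem{CEMMP} M.~B. Cohen, S.~Elder, C.~Musco, C.~Musco, and M.~Persu. Dimensionality reduction for $k$-means clustering and low rank approximation. In \emph{Proc. STOC}, 2015.
\bibitem{ES} B.~Efron and C.~Stein. The jackknife estimate of variance. \emph{Ann. Statist.}, 9, 1981.
\bibitem{EW} E.~N. Epperly and R.~J. Webber. Sharp analysis of sketched least squares and randomized low-rank approximation. arXiv:2605.19096, 2026.
\bibitem{Haselby} C.~Haselby, M.~A. Iwen, D.~Needell, E.~Rebrova, and W.~Swartworth. Fast and low-memory compressive sensing algorithms for low Tucker-rank tensor approximation from streamed measurements. \emph{Numer. Algorithms}, 101, 2026.
\bibitem{Kunisky} D.~Kunisky. Generic MANOVA limit theorems for products of projections. arXiv:2301.09543, 2023.
\bibitem{Landsberg} J.~M. Landsberg. \emph{Tensors: Geometry and Applications}. American Mathematical Society, 2012.
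\bibitem{Lickteig} T.~Lickteig. Typical tensorial rank. \emph{Linear Algebra Appl.}, 69, 1985.
\bibitem{MP} V.~A. Marchenko and L.~A. Pastur. Distribution of eigenvalues for some sets of random matrices. \emph{Math. USSR-Sb.}, 1, 1967.
\bibitem{NS} A.~Nica and R.~Speicher. \emph{Lectures on the Combinatorics of Free Probability}. Cambridge University Press, 2006.
\bibitem{Oliveira} R.~I. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. \emph{Probab. Theory Related Fields}, 166, 2016.
\bibitem{SVB} A.~K. Saibaba, B.~D. Verma, and G.~Ballard. Improved analysis of Khatri-Rao random projections and applications. arXiv:2507.23207, 2025.
\bibitem{Sun} Y.~Sun, Y.~Guo, C.~Luo, J.~Tropp, and M.~Udell. Low-rank Tucker approximation of a tensor from streaming data. \emph{SIAM J. Math. Data Sci.}, 2, 2020.
\bibitem{Tropp08} J.~A. Tropp. On the conditioning of random subdictionaries. \emph{Appl. Comput. Harmon. Anal.}, 25, 2008.
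\bibitem{Tropp12} J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12, 2012.
\bibitem{VVM} N.~Vannieuwenhoven, R.~Vandebril, and K.~Meerbergen. A new truncation strategy for the higher-order singular value decomposition. \emph{SIAM J. Sci. Comput.}, 34, 2012.
\end{thebibliography}
\end{document}
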